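\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[a4paper, total={16cm, 22cm}]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}{Example}

\newcommand{\BE}{\mathbb{E}}
\newcommand{\BP}{\mathbb{P}}
\newcommand{\BR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\cvar}{CVaR}
\DeclareMathOperator{\mse}{MSE}

\title{Small environments limit protection against rare shifts:\\ optimal risk ratios for CVaR anchor regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent CVaR anchor regression minimizes a worst-case risk governed by a penalty $\gamma\ge1$ and a tail fraction $\alpha$.
We ask how closely an estimator can approach its population optimum, given arbitrarily many independently drawn environments with $k$ observations each and assuming only finite second moments.
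Let $\Gamma=\gamma/\alpha\ge16$.
Up to constants depending on $k$, the best guaranteed ratio to the optimal risk is $\Gamma$ for $k=1$, $\min\{1/\alpha,\Gamma/\log^2\Gamma\}$ for $k=2$, $\min\{1/\alpha,\sqrt\Gamma\}$ for $k=3$, and $\min\{1/\alpha,\sqrt\Gamma/\log\log\Gamma\}$ for every $k\ge4$.
A third observation thus yields a square root, a fourth yields an iterated logarithm, and further observations change only the constant.
The lower bounds hold for all estimators and any number of environments.
Explicit estimators attain the upper bounds as the number of environments grows.
In contrast, for $\alpha\le1/2$, minimizing the limiting objective of the plug-in estimator, of its debiased version, or of any loss that is convex in the residuals can cost a factor $\Gamma/(36k)$.
\end{abstract}

\section{Introduction}

Heterogeneous training data often consist of many environments with few observations each.
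In a small environment, a shift is hard to tell from noise, and collecting more environments does not make any one of them more informative.
We determine how much protection against rare shifts is lost as a result.

Write $\mu_e(b)$ and $\sigma_e^2(b)$ for the mean and variance of $Y-X^Tb$ in environment $e$.
CVaR anchor regression \citep{londschien2026} minimizes
\begin{equation}\label{eq:L}
L(b):=\BE[\sigma_e^2(b)]+\gamma\cvar_\alpha(\mu_e(b)^2),
\end{equation}
where the expectation is over environments and $\cvar_\alpha$ is the average over the largest $\alpha$-fraction.
The case $\alpha=1$ is anchor regression \citep{rothenhausler2021}.
\citet{londschien2026} shows that $L$ is an exact worst-case risk, even with heteroscedastic noise, and that the plug-in estimator is consistent when the number of environments is fixed.

Sections 3.3 and 5.2 of that paper point to a difficulty with small environments.
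Squared sample means are biased.
Correcting them destroys convexity, and taking the CVaR of the corrected values creates a new bias.
This leaves open whether a better estimator could avoid the problem.

We show that no estimator avoids it, but that the plug-in estimator is far from the best possible.
Let every environment contain $k$ observations and put $\Gamma=\gamma/\alpha$.
With many environments, least squares comes within a factor $\Gamma$ of $\min L$.
For fixed $k$ and $\alpha\le1/2$, no convex loss has a better guarantee, up to a constant (Proposition~\ref{prop:convex}).
A nonconvex objective reduces the factor to order $\sqrt\Gamma$ as soon as $k\ge3$ (Proposition~\ref{prop:three}).
Our main result, Theorem~\ref{thm:main}, gives the optimal order in $\gamma\ge1$ and $\alpha$ for every fixed $k$, when the noise is unrestricted apart from finite second moments.

\textbf{Related work.} \quad
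The closest results estimate the distribution of group means.
\citet{tian2017} and \citet{vinayak2019} find the optimal Wasserstein error for binary observations, which is of order $1/k$ with unlimited groups.
\citet[Section 3.1]{liu2027} obtains this rate for arbitrary observations with means in $[0,1]$ and variances at most one.
These are additive errors on a known scale.
They give no ratio guarantee for \eqref{eq:L}, where the optimal risk can be arbitrarily small and controls only the average noise variance.
\citet{liang2026} remove the bias of the CVaR hinge in nested simulation by drawing an unbounded random number of observations per group.
\citet{kostin2025} also study a robust risk that is only partially identified, in their case because test shifts point in unseen directions.

We use three ideas from elsewhere.
Cross-products of distinct observations remove the bias of a squared mean, as in jackknife instrumental variables \citep{angrist1999}.
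The duality between polynomial approximation and priors with matching moments is a standard route to lower bounds \citep{lepski1999,cai2011}.
Lemma~\ref{lem:cutoff} is an elementary form of the observation of \citet{kalton1979} that multiplying a vector by a Lipschitz function of the logarithm of its entries is almost homogeneous.

\begin{example}\label{ex:1}
Let $\alpha\le1/2$ and $X\in\BR$.
With probability $\alpha$ an environment is \emph{shifted}: $X=Y$ is a constant, equally likely to be $1$ or $-1$.
With probability $\alpha$ it is \emph{noisy}: $X\sim\mathcal N(0,9k)$ and $Y=0$.
Otherwise $X=Y=0$.
Then
$$
L(b)=\gamma(1-b)^2+9k\alpha b^2,
$$
so every $b\le1/2$ has at least $\Gamma/(36k)$ times the risk of $b=1$.
The sample means of the noisy environments are typically larger than the true shifts.
The limiting plug-in objective treats them as shifts and has a minimizer $b\le1/2$, however it is tuned.
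\end{example}

\section{Population formulation and optimal risk ratios}\label{sec:population}

A \emph{population} is a law $\Pi$ on distributions of $(X,Y)\in\BR^d\times\BR$ with $\BE[\|X\|^2+Y^2]<\infty$.
We draw $m$ environments independently from $\Pi$ and observe $k$ independent copies of $(X,Y)$ in each.
Write $r_e(b)\in\BR^k$ for the residuals in environment $e$.
Throughout, $d\ge1$ is fixed, $\gamma\ge1$, $\alpha\in(0,1]$, and $\Gamma=\gamma/\alpha$.
Proofs are deferred to appendix~\ref{app:proofs}.

Let $A$ be the environment mean of $(X,Y)$ and let $\varepsilon=(X,Y)-A$, which is centered and uncorrelated with $A$.
By Theorem~3 of \citet{londschien2026}, $L(b)$ is the supremum of the mean squared error of $b$ on $\varepsilon+v$, over all shifts $v$ with $vv^T\preceq\gamma\BE_{\mathbb Q}[AA^T]$ for some law $\mathbb Q$ with density at most $1/\alpha$.
Ratios of $L$ are therefore ratios of worst-case risks.
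Our proofs use only \eqref{eq:L}.

For integrable $V\ge0$ and $t\ge0$,
\begin{align}
\BE[V]\le\cvar_\alpha(V)&\le t+\BE[(V-t)_+]/\alpha,\label{eq:RU}\\
\BE[V\one\{V>t\}]&\le\alpha\cvar_\alpha(V)\quad\text{if } t\ge\cvar_\alpha(V).\label{eq:tail}
\end{align}
For the first line see \citet{rockafellar2000}.
The second holds because $\{V>t\}$ then has probability below $\alpha$.
With $\mse(b):=\BE[(Y-X^Tb)^2]$, \eqref{eq:RU} gives
\begin{equation}\label{eq:mse}
\mse(b)\le L(b)\le\Gamma\mse(b).
\end{equation}

\subsection{The optimal ratio}

\begin{definition}[Optimal risk ratio]
A sequence of estimators $\hat b_m$ attains the ratio $\rho\ge1$ if, for every population,
$\BP(L(\hat b_m)\le\rho\min_bL(b))\to1$ as $m\to\infty$.
Let $\rho_k(\gamma,\alpha)$ be the infimum of the attainable ratios.
\end{definition}

By \eqref{eq:mse}, least squares gives $\rho_k\le\Gamma$, so only large $\Gamma$ is of interest.

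\begin{theorem}[Optimal ratio for every environment size]\label{thm:main}
Let $\Gamma\ge16$ and
$$
\psi_k:=\begin{cases}
\Gamma,&k=1,\\
\min\{1/\alpha,\ \Gamma/\log^2\Gamma\},&k=2,\\
\min\{1/\alpha,\ \sqrt\Gamma\},&k=3,\\
\min\{1/\alpha,\ \sqrt\Gamma/\log\log\Gamma\},&k\ge4.
\end{cases}
$$
There are an absolute constant $C$ and constants $c_k>0$, depending only on $k$, such that
$$
c_k\psi_k\le\rho_k(\gamma,\alpha)\le C\psi_k.
$$
Moreover, there are two populations such that, for every $m$ and every estimator, $L(\hat b)\ge c_k\psi_k\min L$ with probability at least $1/2$ under one of them.
Both have finitely many environment types, finitely supported observations, and a single nonzero covariate.
\end{theorem}

The term $1/\alpha$ is attained by ordinary anchor regression with debiased squared means.
The theorem thus says when a tail penalty can improve on this guarantee by more than a constant.
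For small $\alpha$ and fixed $k\ge4$, it can do so exactly when $\gamma$ is of smaller order than $\alpha^{-1}(\log\log\alpha^{-1})^2$.

\subsection{A polynomial obstruction}

For a law $P$ on $\BR$, write $\mu$, $\sigma^2$, and $s^2=\mu^2+\sigma^2$ for its mean, variance, and second moment.
The expectation of a statistic of $k$ draws from $P$ is a polynomial in $P$ of degree at most $k$.
The hinge $(\mu^2-t)_+$ in \eqref{eq:RU} is not a polynomial.
To attain a ratio of order $x$, we need a polynomial that lies above the hinge at level $x$ and below $x$ times the hinge at level one, up to a small multiple of the variance.
The smallest possible multiple turns out to be of order
$$
\lambda_2(x):=\frac1{\log^2x},\qquad
\lambda_3(x):=\frac1x,\qquad
\lambda_k(x):=\frac1{x(\log\log x)^2}\quad(k\ge4).
$$
The following is the main step of the lower bound.

\begin{proposition}[No polynomial fits between the hinges]\label{prop:obstruction}
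For every $k\ge2$ there are $\epsilon\in(0,1)$ and $x_0$ with the following property.
For each $x\ge x_0$ there is a finite set $\mathcal Z\subset\BR$ such that no polynomial $g$ of degree at most $k$ satisfies
\begin{equation}\label{eq:sandwich}
(\mu^2-x)_+\le g(P)\le x(\mu^2-1)_++\epsilon^2\lambda_k(x)\sigma^2+\epsilon^2
\end{equation}
for all laws $P$ on $\mathcal Z$.
\end{proposition}

\subsection{Convex losses and debiasing}

Let $\hat\mu_e(b)$ and $\hat\sigma_e^2(b)$ be the mean and variance of the entries of $r_e(b)$, both with divisor $k$.

\begin{proposition}[Convexity and debiasing do not suffice]\label{prop:convex}
Let $\alpha\le1/2$ and take the population of Example~\ref{ex:1}.
Let $\Psi$ be one of the following limiting objectives:
\begin{enumerate}
\item[(i)] $\Psi(b)=\inf_t\BE[\varphi(r_e(b),t)]$, where $t$ ranges over any set and each $\varphi(\cdot,t)\colon\BR^k\to\BR$ is convex;
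\item[(ii)] $\Psi(b)=\BE[\hat\sigma_e^2(b)]+\gamma\cvar_\alpha\big(\hat\mu_e(b)^2-\hat\sigma_e^2(b)/(k-1)\big)$, where $k\ge2$.
\end{enumerate}
Then $\Psi(0)\le\Psi(b)$ for all $b\ge1/2$.
Hence, if $\Psi$ has a minimizer, it has one with $L(b)\ge\frac{\Gamma}{36k}\min L$.
\end{proposition}

Case (i) includes the plug-in CVaR anchor objective with any tuning parameters, its softplus smoothing, and group CVaR.
Case (ii) is the correction described by \citet[Section 3.3]{londschien2026}.

\section{Estimators that attain the optimal ratio}\label{sec:estimators}

\subsection{Replacing the hinge}

A \emph{kernel} is a continuous function $G\colon\BR^k\to\BR$ with $|G(z)|\le c_G\|z\|^2$ for some $c_G$.
Write $g(P):=\BE[G(Z_1,\dots,Z_k)]$ for independent $Z_i\sim P$.
Given a kernel and $x\ge0$, we minimize
\begin{equation}\label{eq:objective}
\hat\Phi(b,t):=\widehat{\mse}(b)+\gamma t\Big\{36x+\frac1{\alpha m}\sum_{e=1}^mG\big(r_e(b)/\sqrt t\big)\Big\}.
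\end{equation}
With $\hat v:=\min_b\widehat{\mse}(b)$, the minimum is over $t\in[\hat v/(2\gamma),2\hat v/\alpha]$ and over $b$ in the span of the observed covariates with $\widehat{\mse}(b)\le2\Gamma\hat v$.
If $\hat v=0$, we return the least squares solution.

\begin{lemma}[From kernels to ratios]\label{lem:transfer}
Suppose that $\beta,\lambda\ge0$ and, for every $P$ with finite variance,
$$
(\mu^2-36x)_+\le g(P)\le\beta\big(\mu^2\one\{\mu^2>1\}+\alpha\big)+\lambda s^2.
$$
Then the minimizer of \eqref{eq:objective} attains every ratio above $1+36x+2\beta+\Gamma\lambda$.
\end{lemma}

The choice $G(z)=z_1z_2$ and $x=0$ is a debiased anchor regression.
It satisfies the condition with $\beta=1/\alpha$ and $\lambda=0$, so $\rho_k\le3/\alpha$ for $k\ge2$.

\subsection{Three observations}

We let two observations estimate $\mu^2$ and a third supply an independent weight.
The weight may be as large as $x$.
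This compensates for environments whose mean is carried by rare large values, which the third observation usually misses.

\begin{proposition}[The square root]\label{prop:three}
Let $x\ge1$ and
$$
G(z):=2z_1z_2\min\Big\{x,\frac{(|z_3|-1)_+^2}{x}\Big\}+\frac{(z_1-z_2)^2}{x}.
$$
Then $(\mu^2-36x)_+\le g(P)\le2x\mu^2\one\{\mu^2>1\}+4\sigma^2/x$ for every $P$ with finite variance.
Applying $G$ to three block means gives, for all $k\ge3$,
$$
\rho_k(\gamma,\alpha)\le45\max\Big\{1,\sqrt{\Gamma/\lfloor k/3\rfloor}\Big\}.
$$
\end{proposition}

\subsection{Two and four observations}

The logarithmic gains come from truncating slowly.
For $0<u<u'$, the \emph{cutoff from $u$ to $u'$} is
$$
\chi(z):=\min\{1,\ \log_+(|z|/u)/\log(u'/u)\}.
$$
Applied to a single observation, it acts nearly as if it were applied to the unknown scale $s$.

\begin{lemma}[Slow cutoffs]\label{lem:cutoff}
Let $\BE[Z^2]=s^2<\infty$ and let $F$ be an event of probability $q>0$. Then
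$$
\big|\BE[Z\chi(Z)\one_F]-\chi(s/\sqrt q)\,\BE[Z\one_F]\big|\le\frac{s\sqrt q}{\log(u'/u)}.
$$
\end{lemma}

\begin{proposition}[The logarithmic gains]\label{prop:logs}
There are absolute constants $C$ and $x_1$ such that, for $k\in\{2,4\}$ and $x\ge x_1$, some kernel in $k$ variables satisfies
$$
(\mu^2-36x)_+\le g(P)\le C\big(x\mu^2\one\{\mu^2>1\}+\lambda_k(x)s^2\big)
$$
for every $P$ with finite variance.
\end{proposition}

The two kernels are given by \eqref{eq:g2} and \eqref{eq:g4} below.

\section{Discussion and future work}

\subsection{Growing environments}
Theorem~\ref{thm:main} is sharp in $\gamma$ and $\alpha$ for each $k$, but does not give the sharp dependence on $k$.
Proposition~\ref{prop:three} shows that $k$ of order $\Gamma$ suffices for a bounded ratio, so $c_k$ must tend to zero.

\subsection{Restrictions on the noise}
The lower bound uses noise whose shape varies between environments, as the population guarantee of CVaR anchor regression permits.
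A parametric noise model may allow smaller ratios.
The barrier of Proposition~\ref{prop:convex} already occurs with Gaussian noise.

\subsection{Computation and finite samples}
Our upper bounds are asymptotic in $m$ and require a global minimizer of a nonconvex objective.
We have not optimized the constants, and the four-observation kernel helps only for extremely large $\Gamma$.
Its role is to show that the iterated logarithm in the lower bound cannot be removed.
The three-observation kernel is simple enough to try in practice.

\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}[Proof of the upper bound]
Least squares covers $k=1$, and also all $k$ when $\Gamma$ is below an absolute constant.
Otherwise, the solution of $x=\Gamma\lambda_k(x)$ exceeds $x_1$.
It is of order $\Gamma/\log^2\Gamma$, $\sqrt\Gamma$, and $\sqrt\Gamma/\log\log\Gamma$ for $k=2$, $k=3$, and $k\ge4$, respectively.
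Lemma~\ref{lem:transfer} with Propositions~\ref{prop:three} and~\ref{prop:logs} gives $\rho_k\le Cx$, where for $k>4$ we use only four observations.
We have also seen that $\rho_k\le3/\alpha$.
\end{proof}

\begin{proof}[Proof of the lower bound]
First let $k\ge2$ and take $\epsilon$ and $x_0$ from Proposition~\ref{prop:obstruction}.
Let $x=c\psi_k$, where $c>0$ is small and depends only on $k$.
If $x<x_0$, the claim follows from $L(\hat b)\ge\min L$.
Otherwise, for $c$ small enough,
\begin{equation}\label{eq:budget}
\alpha x\le\epsilon^2\quad\text{and}\quad\lambda:=\epsilon^2\lambda_k(x)\ge x/\Gamma.
\end{equation}

\emph{Step 1: two mixtures with the same data.}
Let $f_-$ and $f_+$ be the left and right sides of \eqref{eq:sandwich}.
As $P$ ranges over the laws on $\mathcal Z$, consider the finite-dimensional convex sets
$$
\operatorname{conv}\{(P^{\otimes k},f_-(P))\}\quad\text{and}\quad
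\operatorname{conv}\{(P^{\otimes k},f_+(P))\}+\{0\}\times[0,\infty).
$$
The first is compact and the second is closed.
If they were disjoint, there would be a linear functional $\Lambda$ and numbers $u,u'$ with
$$
\Lambda(P^{\otimes k})+uf_-(P)<u'<\Lambda(P^{\otimes k})+u(f_+(P)+t)
$$
for all $P$ and $t\ge0$.
This forces $u>0$, and then $g(P)=(u'-\Lambda(P^{\otimes k}))/u$ satisfies \eqref{eq:sandwich}.
So the sets intersect.
That is, there are finitely supported probability measures $\pi_0,\pi_1$ with
$$
\int P^{\otimes k}\,d\pi_0=\int P^{\otimes k}\,d\pi_1
\quad\text{and}\quad
\int f_-\,d\pi_1\ge I:=\int f_+\,d\pi_0\ge\epsilon^2.
$$
Put $w=\alpha x/(2I)$, which is at most $1/2$ by \eqref{eq:budget}.
Let $\Pi_i$ draw $P$ from $\pi_i$ with probability $w$ and return the point mass $\delta_0$ otherwise.
Under $\Pi_0$ we have $\BE[(\mu^2-1)_+]\le\alpha/2$ and $\BE[\sigma^2]\le\alpha x/(2\lambda)\le\gamma/2$.
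Under $\Pi_1$ we have $\BE[(\mu^2-x)_+]\ge\alpha x/2$.
By \eqref{eq:RU} with $t=1$ and \eqref{eq:tail} with $t=x$,
\begin{equation}\label{eq:gap}
\BE[\sigma^2]+\gamma\cvar_\alpha(\mu^2)\le2\gamma\ \text{ under }\Pi_0,
\qquad
\cvar_\alpha(\mu^2)\ge x/2\ \text{ under }\Pi_1.
\end{equation}

For $k=1$, let $\pi_1$ be uniform on the two point masses $\delta_{\pm\sqrt\Gamma}$ and let $\pi_0$ be concentrated on their average.
These give the same law for one observation, and \eqref{eq:gap} holds with $w=\alpha/2$ and $x=\Gamma$.

\emph{Step 2: two regression problems.}
Use one covariate and set any others to zero.
For $i\in\{0,1\}$, population $i$ generates an environment as follows.
With probability $w$, draw $P\sim\pi_i$ and let $(X,Y)=(Z,Z)$ with $Z\sim P$.
With probability $w$, draw $P\sim\pi_{1-i}$ and let $(X,Y)=(Z,0)$.
Otherwise let $X=Y=0$.
The data have the same law under both populations, for every $m$.

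The residuals in the first two kinds of environment are $(1-b)Z$ and $-bZ$.
By \eqref{eq:gap} and monotonicity of the CVaR, population $1$ has $L(1)\le2\gamma$ and $L(b)\ge\gamma x/8$ for $b\le1/2$.
Likewise, population $0$ has $L(0)\le2\gamma$ and $L(b)\ge\gamma x/8$ for $b\ge1/2$.
One of the events $\{\hat b\le1/2\}$ and $\{\hat b\ge1/2\}$ has probability at least $1/2$.
On that event, $L(\hat b)\ge\gamma x/8\ge(x/16)\min L$ for the corresponding population.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:obstruction}}

We compare the derivatives of $g$ in directions that move the mean by placing mass at different distances.
Below, $C$ depends only on $k$ and may change between occurrences.
We choose $\epsilon$ small in terms of $k$, and then $x_0$ large in terms of $k$ and $\epsilon$.

\begin{proof}
Put $\lambda=\epsilon^2\lambda_k(x)$ and define
$$
\begin{array}{lll}
k=2:&n=\lceil\log_2(8\sqrt x)\rceil,&a=1,\\
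k=3:&n=1,&a=8\sqrt x,\\
k\ge4:&n=\lceil2\log_2x\rceil,&a=\sqrt x/n.
\end{array}
$$
Then $a\ge1$.
A \emph{scale} is a number $R\in\{a,2a,4a,\dots,2^na\}$.
Let $\mathcal Z$ consist of the points $\pm(R-a)$ for all scales $R$.
It contains $0$ and $\pm a$.
Suppose that $g$ satisfies \eqref{eq:sandwich}.

\emph{Step 1: derivative bounds.}
Let $K(R,w)$ be the convex set of laws on $\mathcal Z\cap[-R,R]$ with $|\mu|\le w$.
Define
$$
P_R:=\tfrac14(\delta_a+\delta_{-a}+\delta_{R-a}+\delta_{a-R})\in K(R,0),
\qquad
\Delta_R:=(\delta_{R-a}-\delta_{-a})/R.
$$
Adding $t\Delta_R$ to a law increases its mean by $t$.
Let $D_R$ be the derivative in direction $\Delta_R$.

Markov's inequality states that a polynomial $p$ of degree at most $k$ satisfies $\max_{[0,1]}|p'|\le2k^2\max_{[0,1]}|p|$.
Let $f$ have degree at most $k$, let $P,P',P''$ lie in a convex set $K$, and write $\|f\|_K=\sup_K|f|$.
Applying the inequality on the segments from $P$ to $P'$ and to $P''$ bounds the derivative of $f$ at $P$ in direction $P'-P''$ by $4k^2\|f\|_K$.
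Now $P_R+\frac w4\Delta_R\in K(R,w)$ for $0<w\le R$, and
$$
P_R+\tfrac R4(\Delta_{2R}-\Delta_R)=P_R+\tfrac18(\delta_{2R-a}+\delta_{-a})-\tfrac14\delta_{R-a}\in K(2R,0).
$$
Therefore
\begin{align}
\|D_Rf\|_K&\le Cw^{-1}\|f\|_K&&\text{for }K=K(R',w),\ 0<w\le R\le R',\label{eq:normal}\\
\|(D_{2R}-D_R)f\|_K&\le CR^{-1}\|f\|_K&&\text{for }K=K(2R,w),\ w\ge0.\label{eq:tangent}
\end{align}

\emph{Step 2: four inequalities.}
For $0\le j\le k$, let $M_j(R):=R^j\|D_R^jg\|_{K(R,0)}$.
We have $0\le g\le\lambda R^2+\epsilon^2$ on $K(R,1)$ and $0\le g\le3xR^2$ on $K(R,R)$.
Iterating \eqref{eq:normal} gives
\begin{equation}\label{eq:size}
M_j(R)\le C\min\{R^j(\lambda R^2+\epsilon^2),\ xR^2\}.
\end{equation}

Expand $D_R^j=(D_{2R}-(D_{2R}-D_R))^j$ and apply \eqref{eq:tangent} with $w=0$.
This shows $R^j|D_R^jg-D_{2R}^jg|\le C\sum_{i<j}M_i(2R)$ on $K(2R,0)\supseteq K(R,0)$.
Hence
\begin{equation}\label{eq:recursion}
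M_j(R)-2^{-j}M_j(2R)\le C\sum_{i<j}M_i(2R).
\end{equation}
For $j=k$ the derivatives are constant, so \eqref{eq:recursion} then holds with an absolute value on the left.

Positivity of $g$ controls the odd derivatives:
\begin{equation}\label{eq:odd}
y^jM_j(R)\le C\sum_{i\ne j}y^iM_i(R)\qquad\text{for odd }j\text{ and }0<y\le1/8.
\end{equation}
To prove this, let $P\in K(R,0)$ and $Q_\theta=(1-\theta)P_R+\theta P$.
For $0\le\theta\le1/2$, the law $Q_\theta$ has mass at least $1/8$ at both $-a$ and $R-a$.
Thus $Q_\theta\pm yR\Delta_R$ are laws, and
$\sum_i(\pm yR)^iD_R^ig(Q_\theta)/i!\ge0$.
Choosing the sign that makes the $j$th term nonpositive bounds $(yR)^j|D_R^jg(Q_\theta)|$ by the right side of \eqref{eq:odd}.
Since $D_R^jg(Q_\theta)$ is a polynomial in $\theta$ of degree at most $k$, the bound extends to $\theta=1$ with a larger $C$.

Finally, the law $P_R+\frac R4\Delta_R$ has mean $R/4$.
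Taylor expansion at $P_R$ and the lower bound in \eqref{eq:sandwich} give
\begin{equation}\label{eq:large}
\sum_jM_j(R)\ge R^2/16-x\ge R^2/32\qquad\text{if }R\ge8\sqrt x.
\end{equation}

\emph{Step 3: the case $k=3$.}
Here $\lambda a^2=64\epsilon^2$, so \eqref{eq:size} gives $M_j(a)\le C\epsilon^2a^2$ for $j\le2$.
By \eqref{eq:odd} with $y=1/8$, the same holds for $j=3$.
This contradicts \eqref{eq:large} for small $\epsilon$.

\emph{Step 4: summing over scales.}
Let $p=2$ if $k=2$ and $p=4$ if $k\ge4$.
Define
$$
N_j(R):=\frac{M_j(R)}{R^p},\quad
S:=\sum_R\sum_{j<p}N_j(R),\quad
T:=\max_{R,\ j\ge p}N_j(R),\quad
\tau:=\frac{\epsilon^2}{a^2},\quad
u_R:=\frac1n+\frac aR.
$$
Note that $u_R\le2$ and $\sum_Ru_R\le4$.
We claim that
\begin{equation}\label{eq:claim}
S+T\le C\tau.
\end{equation}

In both cases $\lambda\le C\tau/n^2$, so $\lambda R^2+\epsilon^2\le C\tau R^2u_R^2$.
By \eqref{eq:size}, $N_j(R)\le C\tau u_R^2R^{j+2-p}$ for $j\le p-2$.
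Apply \eqref{eq:odd} with $j=p-1$ and $y=\kappa u_R$, where $\kappa\le1/16$ will depend only on $k$.
If $p=4$, then $\kappa a\ge1$ for large $x$, and thus $1/R\le y$.
In both cases we obtain
$$
N_{p-1}(R)\le C(\tau u_R^2/y+yT)=Cu_R(\tau/\kappa+\kappa T).
$$
Summing over the scales gives $S\le C(\tau/\kappa+\kappa T)$, with $C$ independent of $\kappa$.
Thus \eqref{eq:claim} follows by choosing $\kappa$ small, once we show that $T\le C(\tau+S)$.

If $k=2$, then $N_2(1)\le C\tau$ by \eqref{eq:size}, and $|N_2(R)-N_2(2R)|\le C(N_0(2R)+N_1(2R))$ by \eqref{eq:recursion}.
Summing gives $T\le C(\tau+S)$.
Now \eqref{eq:claim} holds with $\tau=\epsilon^2$ and contradicts \eqref{eq:large} at the largest scale.
This settles $k=2$.

If $k\ge4$, the largest scale is at least $ax^2$.
There, \eqref{eq:size} gives $N_j\le C/(a^2x^3)\le C\tau$.
At the other scales, \eqref{eq:recursion} reads
$$
N_j(R)\le2^{4-j}N_j(2R)+C\sum_{i<j}N_i(2R).
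$$
For $j=4$, summing gives $\max_RN_4\le C(\tau+S)$.
For $j\ge5$ the factor $2^{4-j}$ is at most $1/2$, so $\max_RN_j\le C(\tau+\sum_{i<j}\max_RN_i)$.
Induction on $j$ gives $T\le C(\tau+S)$ and hence \eqref{eq:claim}.
Since $\delta_{-a}=\delta_0-a\Delta_a$, Taylor expansion at $\delta_0\in K(a,0)$ yields
\begin{equation}\label{eq:dirac}
g(\delta_{-a})\le\sum_jM_j(a)\le Ca^4\tau=C\epsilon^2a^2.
\end{equation}

\emph{Step 5: the case $k\ge4$.}
Let $\eta:=\sqrt{\lambda x}=\epsilon/\log\log x$.
Let $R_1$ and $R_2$ be the smallest scales that are at least $ax/\eta$ and $x^{3/2}/\eta=nax/\eta$, respectively.
They exist for large $x$, and $R_2/R_1\le2n$.
We show that the curvature $c(R):=D_R^2g(\delta_{-a})/2$ is small at $R_1$, is large at $R_2$, and changes too slowly in between.

For $0\le t\le R$, let $f_R(t):=g(\delta_{-a}+t\Delta_R)$.
The law in the argument has mean $t-a$ and variance at most $tR$.
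Hence $0\le f_R\le3xR^2$ and $f_R(a)\le\lambda aR+\epsilon^2$.
Markov's inequality gives $|f_R'''|\le Cx/R$.
A second divided difference equals $f_R''/2$ at an intermediate point, so
\begin{equation}\label{eq:divided}
|f_R[0,t',t]-c(R)|\le Cxt/R\qquad\text{for }0<t'<t\le R.
\end{equation}

At $R_1$, we use \eqref{eq:dirac}, $f_{R_1}(a/2)\ge0$, and $\lambda R_1/a\le2\eta$ to get
$$
f_{R_1}[0,a/2,a]\le\frac{2(f_{R_1}(0)+f_{R_1}(a))}{a^2}\le C\epsilon^2+4\eta.
$$
By \eqref{eq:divided}, $c(R_1)\le C\epsilon$.

At $R_2$, take $t=3\sqrt x$.
Then $t-a\ge2\sqrt x$, so $f_{R_2}(t)\ge3x$ by \eqref{eq:sandwich}.
As $\lambda R_2\le2\eta\sqrt x$,
$$
f_{R_2}[0,a,t]=\frac{f_{R_2}(0)}{at}-\frac{f_{R_2}(a)}{a(t-a)}+\frac{f_{R_2}(t)}{t(t-a)}\ge\frac13-\eta-\epsilon^2.
$$
By \eqref{eq:divided}, $c(R_2)\ge1/3-C\epsilon$.

For a scale $R$ with $R_1\le R<R_2$, let $w=\eta R/x\in[a,R]$.
Then $\delta_{-a}\in K(2R,w)$ and $xw^2=\lambda R^2\ge1$, so $0\le g\le6\lambda R^2$ on $K(2R,w)$.
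Write $D_{2R}^2-D_R^2=(D_{2R}-D_R)(D_{2R}+D_R)$ and apply \eqref{eq:normal} and \eqref{eq:tangent}:
$$
|c(2R)-c(R)|\le\frac{C\lambda R^2}{Rw}=C\eta.
$$
There are at most $\log_2(2n)\le C\log\log x$ such scales.
Hence $1/3-C\epsilon\le c(R_2)-c(R_1)\le C\epsilon$, which is false for small $\epsilon$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:convex}}

\begin{proof}
Let $b\ge1/2$.
For (i), fix $t$ and let $f(u)=(\varphi(u\one,t)+\varphi(-u\one,t))/2$, where $\one\in\BR^k$ is the vector of ones.
This function is even and convex, and thus nondecreasing in $|u|$.
In a noisy environment, the conditional mean of $r_e(b)$ given the sign of its sum is $\pm3b\sqrt{2/\pi}\,\one$, and $3b\sqrt{2/\pi}>1$.
By Jensen's inequality, these environments contribute at least $\alpha f(1)$ to $\BE[\varphi(r_e(b),t)]$.
The others contribute $\alpha f(1-b)+(1-2\alpha)f(0)\ge(1-\alpha)f(0)$.
The sum $\alpha f(1)+(1-\alpha)f(0)$ equals $\BE[\varphi(r_e(0),t)]$.
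Take the infimum over $t$.

For (ii), we have $\Psi(0)=\gamma$.
Let $U=\hat\mu_e(b)^2-\hat\sigma_e^2(b)/(k-1)$.
In a noisy environment the two terms are independent, the first is distributed as $9b^2\chi_1^2$, and the second has mean $9b^2$.
Jensen's inequality gives
$$
\BE[U_+\mid\text{noisy}]\ge9b^2\,\BE[(\chi_1^2-1)_+]=9b^2\sqrt{2/(\pi\mathrm e)}>1.
$$
The other environments have $U\ge0$ and total probability $1-\alpha\ge\alpha$.
We can therefore enlarge $\{\text{noisy},\,U>0\}$ to a tail of mass $\alpha$ without adding negative values.
Thus $\cvar_\alpha(U)>1$ and $\Psi(b)>\gamma$.

The final claim follows from the formula for $L$ in Example~\ref{ex:1}.
\end{proof}

\subsection{Proofs of Section~\ref{sec:estimators}}

\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
Let $\Phi=\BE[\hat\Phi]$.
The lower bound on $g$, applied to the law of the residual divided by $\sqrt t$, and \eqref{eq:RU} give
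$$
\Phi(b,t)\ge\mse(b)+\gamma\big\{36xt+\BE[(\mu_e(b)^2-36xt)_+]/\alpha\big\}\ge L(b)
$$
for all $b$ and $t>0$.
If $t=L(b)/\gamma>0$, then $t\ge\cvar_\alpha(\mu_e(b)^2)$.
The upper bound on $g$, \eqref{eq:tail}, and \eqref{eq:mse} then give
$$
\Phi(b,t)\le\mse(b)+36x\gamma t+\Gamma\{2\beta\alpha t+\lambda\mse(b)\}\le(1+36x+2\beta+\Gamma\lambda)L(b).
$$

Almost surely, the observed covariates eventually span the range of $\BE[XX^T]$, so we may assume that this matrix is invertible.
Let $v=\min\mse$.
If $v=0$, least squares eventually has $L(\hat b)=0$.
Otherwise $\hat v\to v>0$, and a minimizer $b^\star$ of $L$ satisfies $v\le\mse(b^\star)\le L(b^\star)\le\Gamma v$.
The constraint set thus eventually contains $(b^\star,L(b^\star)/\gamma)$ and lies in a fixed compact subset of $\BR^d\times(0,\infty)$.
On that subset, the summands of $\hat\Phi$ are continuous with an integrable envelope, because $|tG(r/\sqrt t)|\le c_G\|r\|^2$.
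By the uniform law of large numbers,
$L(\hat b)\le\Phi(\hat b,\hat t)\le\Phi(b^\star,L(b^\star)/\gamma)+o(1)$ almost surely.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:three}]
Let $Z\sim P$, $V=(|Z|-1)_+$, and $H=\BE[\min\{x,V^2/x\}]$.
Then $g=2\mu^2H+2\sigma^2/x\ge0$.
Always $H\le x$.
If $|\mu|\le1$, then $V\le|Z-\mu|$ and so $H\le\sigma^2/x$.
This proves the upper bound.

For the lower bound, suppose that $g<\mu^2$.
Then $H<1/2$ and $s^2/x\le\mu^2(3/2-H)$, so $s^2H/x\le\mu^2/2$.
As $\BE[V^2\one\{V\le x\}]\le xH$ and $\BP(V>x)\le H/x$, Cauchy--Schwarz gives
$$
|\mu|\le1+\BE[V\one\{V\le x\}]+\BE[|Z|\one\{V>x\}]\le1+\sqrt{x/2}+|\mu|/\sqrt2.
$$
Hence $|\mu|<6\sqrt x$, and $(\mu^2-36x)_+=0\le g$.

Means of blocks of $j=\lfloor k/3\rfloor$ observations have mean $\mu$ and variance $\sigma^2/j$.
So Lemma~\ref{lem:transfer} applies with $\beta=2x$ and $\lambda=4/(jx)$.
For $x=\max\{1,\sqrt{\Gamma/j}\}$, the ratio $1+40x+4\Gamma/(jx)$ is at most $45x$.
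\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cutoff}]
Assume $s>0$ and let $z_0=s/\sqrt q$.
For $Z\ne0$ we have $|\chi(Z)-\chi(z_0)|\le|\log(|Z|/z_0)|/\log(u'/u)$.
Since $y|\log y|\le(1+y^2)/2$ for $y>0$,
\[
\BE\big[|Z|\,|\log(|Z|/z_0)|\,\one_F\big]\le(z_0q+s^2/z_0)/2=s\sqrt q.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:logs}]
We specify $g$ as a sum of products of at most $k$ expectations.
Using a separate observation for each factor gives the kernel.
It is continuous and satisfies $|G(z)|\le c_G\|z\|^2$, because all factors beyond the first two are bounded.

\emph{Two observations.}
Let $\chi$ be the cutoff from $1$ to $\sqrt x$, let $\omega=\log\sqrt x$, and put
\begin{equation}\label{eq:g2}
g:=2\nu^2+2s^2/\omega^2,\qquad\nu:=\BE[Z\chi(Z)].
\end{equation}
Lemma~\ref{lem:cutoff} with $q=1$ gives $|\nu-\chi(s)\mu|\le s/\omega$.
If $\mu^2\ge x$, then $\chi(s)=1$ and $\mu^2\le(|\nu|+s/\omega)^2\le g$.
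As $g\ge0$, this proves the lower bound.
For the upper bound, we always have $|\nu|\le|\mu|+s/\omega$.
If $|\mu|\le1$, then $\chi(s)\le s/\omega$ gives $|\nu|\le2s/\omega$.

\emph{Four observations.}
Let
$$
J=\log x,\qquad\ell=\log J,\qquad\lambda=\lambda_4(x)=\frac1{x\ell^2},\qquad a=\frac{\sqrt x}{\ell^2\sqrt J}.
$$
For large $x$ we have $1\le\ell^6\le J$, $4x^{1/3}\ell^2\le a\le\sqrt x$, and $x\ell\le x^{3/2}/\sqrt J$.
Let $\chi_0$, $\chi_1$, and $\chi_2$ be the cutoffs from $1$ to $x^{1/3}$, from $x^{2/3}$ to $x^{3/4}$, and from $x^{3/2}/\sqrt J$ to $x^{3/2}$.
Define
$$
y:=\frac{|\BE[Z(\chi_0(Z)-\chi_1(Z))]|}{a},\qquad
\nu:=\BE[Z\chi_2(Z)],\qquad
H:=\BE[\min\{x,\lambda Z^2\}],
$$
and
\begin{equation}\label{eq:g4}
g:=2\big\{\mu\nu+\mu^2(H+y^2)+4\lambda s^2\big\}.
\end{equation}
Since $\chi_2$ vanishes for $|z|\le x^{3/2}/\sqrt J=a/\lambda$,
\begin{equation}\label{eq:small}
|\mu\nu|\le\lambda s^2\qquad\text{if }|\mu|\le a.
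\end{equation}

For the upper bound, first let $|\mu|\le1$.
Lemma~\ref{lem:cutoff}, applied to $\chi_0$ and $\chi_1$, gives $ay\le\chi_0(s)+15s/J\le18s/J$.
As $a^{-2}=\lambda\ell^6J\le\lambda J^2$, we get $y^2\le324\lambda s^2$.
Together with $H\le\lambda s^2$ and \eqref{eq:small}, this shows $g\le C\lambda s^2$.
Now let $|\mu|>1$.
We have $H\le x$ and $y^2\le x^{3/2}/a^2\le x$.
Lemma~\ref{lem:cutoff} gives $|\mu\nu|\le\mu^2+2|\mu|s/\ell\le(1+x)\mu^2+\lambda s^2$.
Hence $g\le C(x\mu^2+\lambda s^2)$.

For the lower bound, \eqref{eq:small} gives $g\ge0$ if $|\mu|\le a$, which suffices since $a\le\sqrt x$.
So let $|\mu|>a$.
Let $F=\{|Z|>x\ell\}$ and $\mu_F=\BE[Z\one_F]$.
By the definition of $H$, we have $\BP(F)\le H/x$ and $\BE[Z^2\one_{F^c}]\le H/\lambda$.
As $\chi_1=1$ on $F$, we can write $\one_{F^c}=(\chi_0-\chi_1)+(1-\chi_0)+\chi_1\one_{F^c}$.
Therefore
\begin{equation}\label{eq:bulk}
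|\mu-\mu_F|\le ay+x^{1/3}+x^{-2/3}H/\lambda\le a\big(y+(1+H)/4\big).
\end{equation}
The cutoff $\chi_2$ vanishes outside $F$.
By Lemma~\ref{lem:cutoff}, $|\nu-\theta\mu_F|\le2s\sqrt{\lambda H}$ for some $\theta\in[0,1]$, and this is trivial if $\BP(F)=0$.
Using $2|\mu|s\sqrt{\lambda H}\le\mu^2H/4+4\lambda s^2$, then \eqref{eq:bulk} and $|\mu|>a$, we obtain
$$
g\ge2\mu^2\big\{\theta(3/4-y-H/4)+3H/4+y^2\big\}\ge\mu^2(H+y^2).
$$
The last step uses $3/4-y\ge-y^2/2$.
Thus $g\ge0$, and $g\ge\mu^2$ if $H+y^2\ge1$.
If $H+y^2<1$, then $|\mu-\mu_F|\le3a/2$ by \eqref{eq:bulk}, and $|\mu_F-\nu|\le x^{3/2}\BP(F)\le\sqrt x$.
Hence $|\mu-\nu|\le3\sqrt x$ and $g\ge2\mu\nu\ge2\mu^2-6\sqrt x|\mu|$.
This is at least $\mu^2$ when $\mu^2\ge36x$.
\end{proof}

\end{document}
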